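# Pointwise Robustness implies Generalization at a Sharp Fast Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robustness-based error bounds add a robustness term and an uncertainty term to the training loss. In the local robustness theorem of Than, Phan and Vu, both terms come from a partition of the data space into $K$ cells. The uncertainty has order $\sqrt{T\ln(K/\delta)/n}$, where $T$ cells are occupied. We replace the partition by an arbitrary symmetric notion of closeness and require robustness only around each training point. For losses in $[0,1]$, we prove that with probability $1-\delta$ the expected loss $F$ and the robust training loss $R$ of every model satisfy
$$\sqrt F\le \sqrt R+\sqrt{\alpha/n}+2.65\sqrt{\ln(2/\delta)/n}.$$
Here $\alpha$ is the largest number of training points no two of which are close; for a partition, $\alpha=T$. The rate is $\alpha/n$ when $R$ is small, with no logarithmic factor. The constant $1$ in front of $\sqrt{\alpha/n}$ is optimal, and the order is optimal for every notion of closeness. We also give a problem on which our bound is $O(\ln n/n)$, while the earlier bound is vacuous for every partition.

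**Keywords:** Model robustness, error bound, fast rate, independence number

## 1 Introduction

A model whose loss stays small under perturbations of its training examples should also do well on new data. Xu and Mannor [1] made this intuition a theorem. They divided the data space into $K$ cells and assumed that the loss varies little within each occupied cell. Kawaguchi et al. [2] reduced the dependence on $K$ to a logarithm. Than, Phan and Vu [3] then removed the assumption on the learning algorithm, and replaced the global robustness level by an average of local levels.

This work concerns two limitations that remain in [3]. The first is the *slow rate*. The uncertainty term does not decrease with the training loss or the robustness term, so it dominates the bound for good models.

The second is the *partition* itself. Robustness is usually trained and verified on balls around the training points, and these balls overlap. We show in Subsection 2.2 that passing from balls to cells can destroy the whole guarantee.

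We make the following contributions:

- We prove a model-dependent bound for *any symmetric system of neighborhoods*. It needs no metric and no assumption on the model class or the algorithm, and it does not enlarge the neighborhoods. Its complexity term is the independence number of a graph on the training set.
- The bound has a *fast rate with no logarithmic factor*. Together with an additive version, it strengthens the three upper bounds of [3].
- We show that its *leading constant is optimal*, that its order is optimal for every system of neighborhoods, and that symmetry cannot be dropped.
- We exhibit a problem on which our bound is $O(\ln n/n)$ and the local robustness bound of [3] is at least $1$ for every partition.

*Roadmap:* Section 2 recalls the earlier bound, examines the cost of a partition, and reviews related work. Section 3 states the new bounds. Section 4 gives a numerical illustration, and Section 5 concludes. The proofs are in the appendices.

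## 2 Backgrounds and related work

*Notations:* We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The training set $S=(z_1,\dots,z_n)$ consists of i.i.d. samples from a distribution $P$ on a measurable space $\mathcal Z$, in which single points are measurable. Throughout, $\delta\in(0,1)$.

Each model $h$ has a measurable loss $\ell(h,\cdot)\ge0$ with $C=C(h)=\sup_z\ell(h,z)<\infty$. Its expected and empirical losses are
$$F(P,h)=\mathbb E_{z\sim P}\,\ell(h,z),\qquad F(S,h)=\frac1n\sum_{j=1}^n\ell(h,z_j).$$

### 2.1 Robustness-based bounds

Fix a measurable partition $\mathcal Z_1,\dots,\mathcal Z_K$ of $\mathcal Z$ into nonempty cells. Let $n_i$ be the number of training points in $\mathcal Z_i$, and let $T_S=\{i:n_i>0\}$. For $i\in T_S$, put
$$\epsilon_i(h)=\sup_{s\in S\cap\mathcal Z_i,\ z\in\mathcal Z_i}|\ell(h,s)-\ell(h,z)|.$$

**Theorem 1** ([3, Theorem 4]). *For a model $h$ learned from $S$, with probability at least $1-\delta$,*
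$$F(P,h)\le F(S,h)+\sum_{i\in T_S}\frac{n_i}{n}\epsilon_i(h)+g_2,\tag{1}$$
*where*
$$g_2=C(\sqrt2+1)\sqrt{\frac{|T_S|\ln(2K/\delta)}{n}}+\frac{2C|T_S|\ln(2K/\delta)}{n}.$$

Theorems 5 and 6 of [3] keep $g_2$ and replace the other terms by averages under $P$. The smaller of those two bounds is $\sum_{i\in T_S}\frac{n_i}{n}a_i(h)+g_2$, where $a_i(h)=\mathbb E[\ell(h,z)\mid z\in\mathcal Z_i]$.

### 2.2 The cost of a partition and its origins

**Definition 1.** A *closeness relation* is a reflexive, symmetric and measurable relation $\sim$ on $\mathcal Z$, fixed before $S$ is drawn. The neighborhood of $s$ is $\mathcal N(s)=\{z:z\sim s\}$. The *pointwise robustness* and the *robust training loss* of $h$ are
$$\epsilon(h,s)=\sup_{z\in\mathcal N(s)}\ell(h,z)-\ell(h,s),\qquad R(S,h)=F(S,h)+\frac1n\sum_{j=1}^n\epsilon(h,z_j).$$
A collection of points is *independent* if no two of them are close. We write $\alpha(S)$ for the largest size of an independent collection of training points. We write $\alpha^*\le\infty$ for the same quantity over all of $\mathcal Z$.

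For example, two labeled examples may be called close if they have the same label and their inputs are within distance $r$. Then $R(S,h)$ is the usual adversarial training loss. Partitions correspond to relations that are also transitive. The next result shows that this restriction can be costly.

**Theorem 2** (Vacuousness for every partition). *Fix $n\ge2$. Let $P$ be uniform on the unit sphere of $\mathbb R^p$, and let $s\sim z$ mean $\|s-z\|\le\sqrt2$. Let $h_S$ have loss $0$ on $\bigcup_j\mathcal N(z_j)$ and loss $1$ elsewhere, so that $R(S,h_S)=0$. For each $p$, take any finite partition that does not depend on $S$. As $p\to\infty$, with probability at least $1-n^{-2}-o(1)$,*
$$\alpha(S)\le\lceil2\log_2n\rceil,\qquad \sum_{i\in T_S}\frac{n_i}{n}\epsilon_i(h_S)+\frac{|T_S|}{n}\ge1,$$
*and the right side of (1) is at least $1$.*

The proof is in Appendix A. The failure has two origins:

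- *Large cells* reach far from their training points, and so they contain errors of the model.
- *Small cells* hold one training point each, and so they make $|T_S|$ large.

Removing $\ln K$ from $g_2$ does not help here, and neither does replacing $g_2$ by $|T_S|/n$.

### 2.3 Related work

The transport bound of Hou et al. [4] and the later bound of Than and Phan [5] also use a fixed partition. The latter retains the uncertainty term of [2].

For partitions, results on distribution estimation already improve $g_2$. The empirical total variation bound of Cohen, Kontorovich and Wolfer [6] gives an additive term of order $\sqrt{(|T_S|+\ln(2/\delta))/n}$. Agrawal's relative entropy inequality [7] gives a fast rate in terms of the total number $K$ of cells. Berend and Kontorovich [8] bound the expected mass of the unoccupied cells by $K/(en)$. These inequalities concern the counts of disjoint cells.

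Overlapping neighborhoods can be treated through partial concept classes, in the spirit of Attias, Hanneke and Mansour [9]. For the 0-1 loss, label a point $1$ if the model errs there, label it $0$ if the model is correct on its whole neighborhood, and leave it unlabeled otherwise. Every shattered set is independent, so this class has VC dimension $d\le\alpha^*$.

Alon, Hanneke, Moran and Waknine [10] recently extended Haussler's covering lemma to partial classes. Zou [11] bounded their generalized Rademacher complexity by $O(\sqrt{d/n})$. With symmetrization, this gives an additive term of order $\sqrt{\alpha^*/n}$, so we do not claim that order as new. A fast rate based only on VC dimension must contain logarithms, as large-margin halfspaces show [12, 13]. To our knowledge, the fast rate without logarithms for overlapping neighborhoods is new, as is its optimal constant.

Our proof borrows several ideas. Independence numbers replace clique partitions in the work of Mannor and Shamir [14] on bandits with side observations. Our linear program and its greedy analysis are modeled on facility location [15]. We build independent sets from random priorities, as in the proof of the Caro–Wei bound [16]. Lemma B.2 is a Poisson variant of Finner's inequality [17].

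## 3 Pointwise behaviors and generalization

In this section, $\sim$ is an arbitrary closeness relation. Each upper bound holds for all models simultaneously, so $h$ may depend on $S$ in any way.

### 3.1 Upper bounds

The following is our main result. The proofs for this subsection are in Appendix B.

**Theorem 3** (Pointwise robustness). *Let*
$$g_4=\frac{\sqrt{\alpha(S)}+(1+\sqrt e)\sqrt{\ln(2/\delta)}}{\sqrt n}.$$
*With probability at least $1-\delta$, every model $h$ satisfies*
$$\sqrt{F(P,h)}\le\sqrt{R(S,h)}+\sqrt C\,g_4.\tag{2}$$
*Equivalently,*
$$F(P,h)\le F(S,h)+\frac1n\sum_{j=1}^n\epsilon(h,z_j)+2g_4\sqrt{C\,R(S,h)}+Cg_4^2.$$

This bound differs from (1) in three ways. First, robustness is measured at each training point, and only increases of the loss are charged. Second, $|T_S|\ln(2K/\delta)$ is replaced by a quantity of order $\alpha(S)+\ln(2/\delta)$. Third, the uncertainty decreases with $R(S,h)$. When $R(S,h)=0$ and $\alpha(S)$ is large compared with $\ln(2/\delta)$, the bound is $(1+o(1))\,C\alpha(S)/n$.

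The independence number of the whole space can be used with a smaller constant.

**Theorem 4.** *If $\alpha^*<\infty$, then Theorem 3 holds with $g_4$ replaced by*
$$g_5=\frac{\sqrt{\alpha^*/e}+\sqrt{e\ln(1/\delta)}}{\sqrt n}.$$

The last bound is additive. It is preferable when $R(S,h)$ is a large fraction of $C$.

**Theorem 5.** *With probability at least $1-\delta$, every model $h$ satisfies*
$$F(P,h)\le R(S,h)+C\,\frac{\sqrt{\alpha(S)}+\sqrt{3\ln(2/\delta)}}{\sqrt n}.\tag{3}$$

The proofs replace the partition by a weighted family of overlapping sets, each contained in one neighborhood. The counts of these sets obey the exponential moment bound that independent Poisson counts would give. The best family solves a linear program. We round the dual solution to an independent subset of the training set, with no loss in expectation.

#### 3.1.1 Tightness

**Lemma 3.1.** *Let $s\sim z$ mean that $s$ and $z$ lie in the same cell of a partition with $K\ge2$ cells. Then $\alpha(S)=|T_S|$, $\alpha^*=K$, and*
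$$R(S,h)\le F(S,h)+\sum_{i\in T_S}\frac{n_i}{n}\epsilon_i(h).$$
*Inequality (3) always implies (1), and (2) implies (1) whenever $|T_S|\ge8$.*

The averaged bounds of [3] improve in the same way. Apply our theorems to the loss that equals $a_i(h)$ on $\mathcal Z_i$. Its expectation is $F(P,h)$, and its robust training loss is $\sum_i\frac{n_i}{n}a_i(h)$. Thus (2) gives
$$\sqrt{F(P,h)}\le\Big(\sum_{i\in T_S}\frac{n_i}{n}a_i(h)\Big)^{1/2}+\sqrt C\,g_4.$$

#### 3.1.2 Non-vacuousness in high dimension

In the problem of Theorem 2, we have $R(S,h_S)=0$, and $\alpha(S)\le\lceil2\log_2n\rceil$ with high probability. Theorem 3 therefore gives
$$F(P,h_S)=O\Big(\frac{\ln n+\ln(1/\delta)}{n}\Big).$$
Bound (1) is vacuous there even if the partition is chosen with full knowledge of $P$.

### 3.2 Lower bounds

Like Theorem 1, our bounds allow models with arbitrary loss patterns. In that generality they are optimal in two senses. The proof is in Appendix C.

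**Theorem 6.**

*(a) The terms $\sqrt{\alpha(S)}$ in Theorem 3 and $\sqrt{\alpha^*/e}$ in Theorem 4 cannot be multiplied by any constant less than $1$. This holds even for partitions, and even if the confidence terms in the numerators are replaced by arbitrary finite functions of $\delta$.*

*(b) Take any closeness relation, any integer $1\le k<\alpha^*$, and any $\rho$ with $k/n\le\rho\le1/2$. There are a distribution $P$ on $k+1$ points and a model $h_S$ with $\{0,1\}$-valued loss such that, with probability at least $1/160$,*
$$\frac{\rho}{160}\le F(P,h_S)\le\rho,\qquad \sqrt{F(P,h_S)}\ge\sqrt{R(S,h_S)}+\frac1{320}\sqrt{\frac kn}.$$

Part (a) concerns the best constants valid for all problems. Part (b) shows that the order is right for each relation and each level of the loss.

**Remark 1** (Symmetry is necessary). Let $P$ be uniform on $[0,1]$, and use the asymmetric neighborhoods $\mathcal N(s)=[s,1]$. Of any two points, one lies in the neighborhood of the other, so the independence number is $1$.

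The loss $\mathbf 1_{[0,t]}$ has expectation $t$. Its robust training loss is the empirical distribution function $F_n(t)$. The finite-dimensional distributions of $\sqrt n(\sqrt t-\sqrt{F_n(t)})$ converge to those of $B(t)/(2\sqrt t)$, where $B$ is a Brownian bridge. By the law of the iterated logarithm, this limit is almost surely unbounded above near $0$. Hence $\sup_t\sqrt n(\sqrt t-\sqrt{F_n(t)})\to\infty$ in probability, and (2) fails for any choice of constants.

### 3.3 About computing the bounds

The right side of (2) does not involve $P$. It increases with $\alpha(S)$ and with each $\epsilon(h,z_j)$, so upper estimates of these quantities suffice. For the 0-1 loss, one may replace $R(S,h)$ by the fraction of training points at which a verifier fails to certify robust correctness.

Computing an independence number is NP-hard in general. However, any division of the training set into groups of pairwise close points bounds $\alpha(S)$ by the number of groups. This division may be chosen after seeing the data. The Lovász number [18] is an upper bound at least as good, and it is the value of a semidefinite program.

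## 4 Numerical illustration

We ran no new experiments. The table inserts the ImageNet estimates from Table 2 of [3] into Theorem 4. Here $n=1{,}281{,}167$, $K=10^4$ and $\delta=0.01$, so $g_5\approx0.0567$. LocalSen and LocalAvg are the two averaged quantities of [3], without the uncertainty term.

| Model | LocalSen | Bound in [3] | New | LocalAvg | Bound in [3] | New |
|---|---|---|---|---|---|---|
| ResNet18 V1 | 0.602 | 0.917 | 0.693 | 0.310 | 0.625 | 0.376 |
| ResNet152 V2 | 0.267 | 0.552 | 0.329 | 0.183 | 0.468 | 0.235 |
| SwinTransformer B V2 | 0.270 | 0.551 | 0.332 | 0.163 | 0.444 | 0.212 |

The inputs were estimated with validation data, so none of these numbers is a certificate. The table shows only the effect of the fast rate for a partition. In that case [7] would give a gain of the same order.

## 5 Conclusion

Robustness around the training points implies generalization for every symmetric notion of closeness. The bound has a fast rate, governed by the independence number of the training set, and its leading constant is optimal.

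Some limitations remain. The relation must be fixed in advance, although a union bound allows a choice among countably many. The constants in the confidence terms have not been optimized. The bound is informative only when the neighborhoods are large enough that $\alpha(S)$ is well below $n$, and Theorem 6 shows that this is unavoidable in the worst case. It would be useful to find an efficiently computable quantity, never larger than $\alpha(S)$, for which (2) still holds.

## Appendix A. Proof of the vacuousness

**Proof of Theorem 2.** On the sphere, $s\sim z$ means $\langle s,z\rangle\ge0$. Write $z_j=G_j/\|G_j\|$, with independent standard Gaussian vectors $G_j$. By the multivariate central limit theorem, the variables $\langle G_i,G_j\rangle/\sqrt p$ for $i<j$ converge jointly to independent standard Gaussians. The closeness graph on $S$ therefore converges in law to the random graph $G(n,1/2)$.

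Let $k=\lceil2\log_2n\rceil+1$. That random graph has an independent set of size $k$ with probability at most
$$\binom nk2^{-k(k-1)/2}\le\frac1{k!}\le n^{-2}.$$
This proves the bound on $\alpha(S)$.

Call a cell *heavy* if its probability is at least $1/p$, and *light* otherwise. Two training points share a light cell with probability at most $n^2/p=o(1)$.

Put $x=-\sum_jz_j/\|\sum_jz_j\|$. By rotation invariance, $x$ is uniform on the sphere. Also $\langle x,z_j\rangle\to-1/\sqrt n$ in probability for each $j$. Hence, with probability $1-o(1)$, every point within distance $1/(4\sqrt n)$ of $x$ has negative inner product with all training points. Such points have loss $1$.

By Lévy's inequality [19], a 1-Lipschitz function $\varphi$ on the sphere with median $M$ satisfies $P(|\varphi-M|\ge t)\le4e^{-apt^2}$, for an absolute constant $a>0$. Let $\varphi$ be the distance to a heavy cell, and let $t=1/(8\sqrt n)$. For large $p$ we have $4e^{-apt^2}<1/p$, which forces $M<t$. Thus $\Pr(\varphi(x)\ge2t)\le4e^{-apt^2}$.

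There are at most $p$ heavy cells. So with probability $1-o(1)$, each of them contains a point of loss $1$. Training points have loss $0$, and hence $\epsilon_i(h_S)=1$ for every occupied heavy cell.

Each training point now contributes at least $1/n$ to $\sum_i\frac{n_i}{n}\epsilon_i(h_S)+|T_S|/n$. It does so through the first term if its cell is heavy, and through the second if its cell is light. Finally, $C=1$ on these events, and $g_2\ge|T_S|/n$ because $2\ln2>1$. ∎

## Appendix B. Proofs for main results

Put $\kappa=\min\{\mathbb E\,\alpha(S),\ \alpha^*/e\}$. For measurable $f:\mathcal Z\to[0,1]$, write $Pf=\int f\,dP$ and $f^+(s)=\sup_{z\sim s}f(z)$. Define
$$\Delta=\sup_f\Big\{\sqrt{nPf}-\Big(\sum_jf^+(z_j)\Big)^{1/2}\Big\},\qquad \Delta_1=\sup_f\Big\{nPf-\sum_jf^+(z_j)\Big\}.$$
Both are nonnegative. We write $\Pi_\mu$ for a Poisson variable with mean $\mu$, and
$$\psi(t)=t+\frac{e\,t^2}{1-t},\qquad 0\le t<1.$$

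### B.1 A weighted substitute for the partition

In this subsection, $\mathcal Z$ is finite and every point has positive probability. Put $\nu=nP$ and $c=1/e$.

A *star* $\xi$ consists of a center $y_\xi$, a set $W_\xi\subseteq\mathcal N(y_\xi)$, and a type. With $\mu_\xi=\nu(W_\xi)$, its size $D_\xi$ and cost $\gamma_\xi$ are as follows.

- Type I is allowed when $W_\xi\neq\emptyset$. It has $D_\xi=\mu_\xi$ and $\gamma_\xi=c$.
- Type II is allowed when $\mu_\xi\le1$. It has $D_\xi=1$ and $\gamma_\xi=e^{-\mu_\xi}$.

**Lemma B.1.** *There are weights $\omega_\xi\ge0$ with $\sum_\xi\omega_\xi\gamma_\xi\le\kappa$ such that, for all $y,z\in\mathcal Z$,*
$$\sum_{\xi:\,y_\xi=y}\omega_\xi D_\xi=\nu(y),\qquad \sum_{\xi:\,z\in W_\xi}\omega_\xi\le1.\tag{4}$$

**Proof.** Minimize $\sum_\xi\omega_\xi\gamma_\xi$ over $\omega\ge0$ subject to (4). The objective is nonnegative. The program is feasible, using type II stars with empty sets.

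By linear programming duality, there are $v:\mathcal Z\to\mathbb R$ and $u:\mathcal Z\to[0,\infty)$ such that
$$D_\xi\,v(y_\xi)\le\gamma_\xi+\sum_{z\in W_\xi}\nu(z)u(z)\quad\text{for every star }\xi,\tag{5}$$
and the minimum equals $V=\sum_y\nu(y)w(y)$, where $w=v-u$. We bound $V$ in two ways.

*Step 1: $V\le\alpha^*/e$.* Start with all of $\mathcal Z$. Choose a remaining point $y$ with the largest value of $v$, and let $W$ be the set of remaining points close to $y$. The type I constraint gives
$$\sum_{z\in W}\nu(z)w(z)\le\sum_{z\in W}\nu(z)\big(v(y)-u(z)\big)\le c.$$
Delete $W$ and repeat. The chosen points are independent, so there are at most $\alpha^*$ rounds. Hence $V\le c\,\alpha^*$.

*Step 2: $V\le\mathbb E\,\alpha(S)$.* Let $U_1,\dots,U_n$ be uniform on $[0,c]$, independent of each other and of $S$. Give index $j$ the priority $\tau_j=u(z_j)+U_j$. Select $j$ if $\tau_j<\tau_i$ for every $i\ne j$ with $z_i\sim z_j$. By symmetry of $\sim$, the selected points are independent. It therefore suffices to prove
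$$\Pr(j\text{ is selected}\mid z_j=y)\ge w(y)\quad\text{for all }y,\tag{6}$$
since then the expected number of selected indices is at least $V$.

Fix $y$ and write $w=w(y)$. We may assume $w>0$. Define
$$t=\min\{w,c\},\qquad d(z)=u(z)-u(y),\qquad W=\{z\in\mathcal N(y):d(z)<t\},$$
$$\mu=\nu(W),\qquad I=\sum_{z\in W}\nu(z)\big(t-d(z)\big).$$
The set $W$ contains $y$. The type I constraint (5) for $(y,W)$ reads
$$I+\mu(w-t)\le c.\tag{7}$$
If $\mu\le1$, the type II constraint and the inequality $\mu u(y)\le u(y)$ give
$$I\le e^{-\mu}+t\mu-w.\tag{8}$$

Index $j$ is selected if $U_j\le t$ and no other index $i$ has both $z_i\sim y$ and $\tau_i\le u(y)+t$. Each other index has these two properties independently with probability $m/n$, where
$$m=\sum_{z\in W}\nu(z)\min\Big\{1,\frac{t-d(z)}c\Big\}\le\min\{\mu,\ I/c\}.$$
The probability in (6) is thus at least $(t/c)(1-m/n)^{n-1}$.

If $m\le1$, this is at least $(t/c)e^{-m}$. The case $n=1$ is immediate, and for $n\ge2$ we have
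$$(n-1)\ln(1-m/n)\ge-\frac{(n-1)m}{n-m}\ge-m.$$

Suppose first that $w\le c$. Then $t=w$, and (7) gives $m\le1$. The probability is at least $(w/c)e^{-1}=w$.

Suppose now that $w>c$, so that $t=c$. It suffices to show $m\le\ln(1/w)$, which also implies $m<1$. There are three cases.

- If $\mu>1$, then (7) gives $I\le2c-w$. Since $\ln x\le x-1$, we get $m\le2-ew\le1-\ln(ew)=\ln(1/w)$.
- If $\mu\le1$ and $w\le e^{-\mu}$, then $m\le\mu\le\ln(1/w)$.
- If $\mu\le1$ and $w>e^{-\mu}$, then $c\le e^{-\mu}<w$. The function $x-c\ln x$ increases on $[c,\infty)$, so $e^{-\mu}+c\mu\le w-c\ln w$. Now (8) gives $m\le I/c\le\ln(1/w)$.

This proves (6) and the lemma. ∎

Let $n_\xi$ be the number of training points in $W_\xi$. A positive sequence $G$ is *log-convex* if $G(k+1)^2\le G(k)G(k+2)$ for all $k\ge0$.

**Lemma B.2.** *Suppose the weights satisfy the second condition in (4), and each $G_\xi$ is a bounded log-convex sequence. Then*
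$$\mathbb E\prod_\xi G_\xi(n_\xi)^{\omega_\xi}\le\prod_\xi\big(\mathbb E\,G_\xi(\Pi_{\mu_\xi})\big)^{\omega_\xi}.$$

**Proof.** Fix integers $k_\xi\ge0$. Put $r_\xi=G_\xi(k_\xi+1)/G_\xi(k_\xi)$ and $p_\xi=P(W_\xi)$. For every $z$, the weighted arithmetic–geometric mean inequality gives
$$\prod_{\xi:\,z\in W_\xi}r_\xi^{\omega_\xi}\le1+\sum_{\xi:\,z\in W_\xi}\omega_\xi(r_\xi-1),$$
where any unused weight is placed on the number $1$. When $z$ is drawn from $P$, the right side has expectation at most
$$\exp\Big(\sum_\xi\omega_\xi p_\xi(r_\xi-1)\Big)=\prod_\xi\big(\mathbb E\,r_\xi^{\Pi_{p_\xi}}\big)^{\omega_\xi}.$$
Log-convexity gives $G_\xi(k_\xi)r_\xi^{\,l}\le G_\xi(k_\xi+l)$ for all integers $l\ge0$. Hence
$$\mathbb E\prod_\xi G_\xi\big(k_\xi+\mathbf 1\{z\in W_\xi\}\big)^{\omega_\xi}\le\prod_\xi\widetilde G_\xi(k_\xi)^{\omega_\xi},\qquad \widetilde G_\xi(k)=\mathbb E\,G_\xi(k+\Pi_{p_\xi}).$$

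Each $\widetilde G_\xi$ is bounded, and it is log-convex by the Cauchy–Schwarz inequality. We can therefore apply this step to $z_n,z_{n-1},\dots,z_1$ in turn. The $n$ independent Poisson variables added for $\xi$ have total mean $np_\xi=\mu_\xi$. ∎

### B.2 Estimates for Poisson variables

**Lemma B.3.** *Suppose $X\ge0$ and $\mathbb Ee^{-\lambda X}\le\exp(-\mu(1-e^{-\lambda}))$ for all $\lambda\ge0$. Then $\Pr(\sqrt\mu-\sqrt X\ge\sqrt x)\le e^{-x}$ for all $x>0$.*

**Proof.** Let $0\le k<\mu$. Since $1-e^{-\lambda}\ge\lambda/(1+\lambda)$, Markov's inequality gives
$$\Pr(X\le k)\le\exp\Big(\lambda k-\frac{\mu\lambda}{1+\lambda}\Big).$$
Take $\lambda=\sqrt{\mu/k}-1$, or let $\lambda\to\infty$ if $k=0$. The exponent becomes $-(\sqrt\mu-\sqrt k)^2$. This proves the claim for $x\le\mu$. For $x>\mu$ the event is empty. ∎

**Lemma B.4.** *For every $\mu>0$, we have $\phi(\mu):=\mathbb E(\sqrt\mu-\sqrt{\Pi_\mu})_+^2\le1/e$.*

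**Proof.** *Case $\mu\le1$.* Here $\phi(\mu)=\mu e^{-\mu}\le1/e$.

*Case $1\le\mu\le4$.* Put $x=\sqrt\mu-1\in[0,1]$. By convexity, $(\sqrt\mu-\sqrt k)_+\le(2-\sqrt k)x$ for $k=2,3$. Summing over $k=0,1,2,3$ gives
$$\phi(\mu)\le\mu e^{-\mu}\Big[1+x^2\Big(1+2(2-\sqrt2)^2+\tfrac83(2-\sqrt3)^2\Big)\Big]\le\mu e^{-\mu}(1+1.88x^2).$$
We also have $(\mu-1)^2\ge4\sqrt\mu\,x^2$ and $\mu+2\ge2\sqrt{2\mu}$. The first four terms of the exponential series then give
$$e^{\mu-1}\ge\mu+\frac{(\mu-1)^2(\mu+2)}6\ge\mu\Big(1+\frac{4\sqrt2}{3}x^2\Big).$$
Since $4\sqrt2/3>1.88$, the claim follows.

*Case $\mu\ge4$.* Put $p_k=\Pr(\Pi_\mu=k)$ and $g(k)=(\sqrt\mu-\sqrt k)_+/(\sqrt\mu+\sqrt k)$. Since $\mu p_{k-1}=kp_k$,
$$\phi(\mu)=\sum_{k\ge0}p_k(\mu-k)g(k)=\sum_{k\ge1}p_kb_k,\qquad b_k=k\big(g(k-1)-g(k)\big).$$
Here $b_1=2/(\sqrt\mu+1)\le2/3$.

Fix $k\ge2$ and regard $b_k$ as a function of $\mu>0$. For $\mu\le k$ it equals $kg(k-1)$, which is nondecreasing. For $\mu\ge k$ it equals
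$$\frac{2k(\sqrt k-\sqrt{k-1})\sqrt\mu}{(\sqrt\mu+\sqrt k)(\sqrt\mu+\sqrt{k-1})},$$
which is decreasing. Its maximum is therefore at $\mu=k$, and
$$b_k\le\frac{k}{(\sqrt k+\sqrt{k-1})^2}\le6-4\sqrt2<0.3432.$$
Since $p_1\le4e^{-4}<0.0733$, we conclude that
$$\phi(\mu)\le0.3432+(2/3-0.3432)\cdot0.0733<0.367<1/e.\qquad∎$$

**Lemma B.5.** *For every star $\xi$ and $0\le t<1$, the variable $Y=(\sqrt{D_\xi}-\sqrt{\Pi_{\mu_\xi}})_+^2$ satisfies $\ln\mathbb Ee^{tY}\le\gamma_\xi\psi(t)$.*

**Proof.** For type I, Lemma B.3 gives $\Pr(Y\ge x)\le e^{-x}$, so $\mathbb EY^k\le k!$. With Lemma B.4,
$$\mathbb Ee^{tY}\le1+\frac te+\frac{t^2}{1-t}=1+\frac{\psi(t)}e.$$
For type II, $Y=\mathbf 1\{\Pi_{\mu_\xi}=0\}$. Thus $\mathbb Ee^{tY}=1+\gamma_\xi(e^t-1)\le1+\gamma_\xi\psi(t)$. In both cases, use $\ln(1+x)\le x$. ∎

### B.3 Proofs of the upper bounds

**Lemma B.6.** *On any space $\mathcal Z$, the variables $\Delta$ and $\Delta_1$ are measurable. For $0\le t<1$,*
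$$\mathbb Ee^{t\Delta^2}\le e^{\kappa\psi(t)},\qquad \mathbb E\Delta_1\le\sqrt{n\kappa}.$$

**Proof.** *Finite spaces.* Assume the setting of Subsection B.1, and take the weights from Lemma B.1. If $z_j\in W_\xi$, then $f(y_\xi)\le f^+(z_j)$. The two conditions in (4) therefore give
$$nPf=\sum_\xi\omega_\xi f(y_\xi)D_\xi,\qquad \sum_\xi\omega_\xi f(y_\xi)n_\xi\le\sum_jf^+(z_j).\tag{9}$$
Apply Minkowski's inequality, with weights $\omega_\xi f(y_\xi)$, to
$$\sqrt{D_\xi}\le\sqrt{n_\xi}+(\sqrt{D_\xi}-\sqrt{n_\xi})_+.$$
Using (9) and $f\le1$, we obtain
$$\Delta^2\le\sum_\xi\omega_\xi\big(\sqrt{D_\xi}-\sqrt{n_\xi}\big)_+^2.$$

The function $k\mapsto(\sqrt D-\sqrt k)_+^2$ is bounded. It is convex, being the square of a nonnegative convex function. Lemmas B.2 and B.5 thus give
$$\ln\mathbb Ee^{t\Delta^2}\le\psi(t)\sum_\xi\omega_\xi\gamma_\xi\le\kappa\psi(t).$$

From (9) we also get $\Delta_1\le\sum_\xi\omega_\xi(D_\xi-n_\xi)_+$. For type I,
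$$\mathbb E(D_\xi-n_\xi)_+=\tfrac12\mathbb E|n_\xi-\mu_\xi|\le\tfrac12\sqrt{\mu_\xi}.$$
For type II, this expectation is $\Pr(n_\xi=0)\le e^{-\mu_\xi}$. In both cases it is at most $\sqrt{D_\xi\gamma_\xi}$. Since $\sum_\xi\omega_\xi D_\xi=n$, the Cauchy–Schwarz inequality gives $\mathbb E\Delta_1\le\sqrt{n\kappa}$.

*General spaces.* For $J\subseteq[n]$, let $q_J(S)$ be the $P$-measure of the set of $z$ with $\{j:z_j\sim z\}=J$. It is measurable in $S$ by Fubini's theorem.

For $b\in[0,1]^n$, the largest $f$ with $f^+(z_j)\le b_j$ for all $j$ is $f(z)=\min_{j:\,z_j\sim z}b_j$, where an empty minimum equals $1$. Hence
$$\Delta=\max_{b\in[0,1]^n}\Big\{\Big(n\sum_Jq_J(S)\min_{j\in J}b_j\Big)^{1/2}-\Big(\sum_jb_j\Big)^{1/2}\Big\}.$$
The same formula without square roots gives $\Delta_1$. Both are therefore bounded continuous functions of the vector $q(S)$, and in particular are measurable.

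Draw $X_1,\dots,X_M$ independently from $P$. Give $[M]$ the uniform distribution, and call $i$ and $i'$ close if $X_i\sim X_{i'}$. This finite problem has independence number at most $\alpha^*$. Let $I_1,\dots,I_n$ be its training set.

As $M\to\infty$, these indices are distinct with probability tending to $1$. Given distinct indices, $S'=(X_{I_1},\dots,X_{I_n})$ has law $P^n$, and the other $M-n$ points are independent of it. By the law of large numbers, the vector $q$ of the finite problem differs from $q(S')$ by a quantity tending to $0$ in probability. So $\Delta$ and $\Delta_1$ of the finite problem converge in law to those of the original problem.

Moreover, $\mathbb E[\alpha(S')\mid X_1,\dots,X_M]$ is a V-statistic with a bounded kernel. It converges in probability to $\mathbb E\,\alpha(S)$. Apply the finite case conditionally on $X_1,\dots,X_M$, take expectations, and let $M\to\infty$. All variables are bounded uniformly in $M$, so both inequalities pass to the limit. ∎

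**Proof of Theorems 3, 4 and 5.** Let $L>0$. By Lemma B.6 and Markov's inequality, with probability at least $1-e^{-L}$,
$$\Delta^2\le\kappa+\frac{e\kappa t}{1-t}+\frac Lt.$$
Choose $t$ so that $t/(1-t)=\sqrt{L/(e\kappa)}$. The right side becomes $\kappa+2\sqrt{e\kappa L}+L$, and hence
$$\Delta\le\sqrt\kappa+\sqrt{eL}.\tag{10}$$

Changing one training point changes $\Delta_1$ by at most $1$. By Lemma B.6 and the bounded differences inequality, with probability at least $1-e^{-L}$,
$$\Delta_1\le\sqrt{n\kappa}+\sqrt{nL/2}.\tag{11}$$

Deleting one training point lowers $\alpha(S)$ by $0$ or $1$. It can do so only if the point belongs to a fixed maximum independent collection. These decrements therefore sum to at most $\alpha(S)$, which means that $\alpha(S)$ is a self-bounding function.

By [20, Theorem 6.12], a self-bounding function $Z$ of independent variables satisfies $\ln\mathbb Ee^{\lambda Z}\le(e^\lambda-1)\mathbb EZ$ for all real $\lambda$. Lemma B.3 then shows that, with probability at least $1-e^{-L}$,
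$$\sqrt\kappa\le\sqrt{\mathbb E\,\alpha(S)}\le\sqrt{\alpha(S)}+\sqrt L.\tag{12}$$

Models with $C=0$ satisfy all the bounds trivially. For any other model, take $f=\ell(h,\cdot)/C$. Then $Pf=F(P,h)/C$ and $\sum_jf^+(z_j)=nR(S,h)/C$. The three theorems now follow.

- Theorem 4 follows from (10), with $L=\ln(1/\delta)$ and $\kappa\le\alpha^*/e$.
- Theorem 3 follows from (10) and (12), with $L=\ln(2/\delta)$.
- Theorem 5 follows from (11) and (12), with $L=\ln(2/\delta)$ and $1+1/\sqrt2<\sqrt3$. ∎

### B.4 Proof of bound comparison

**Proof of Lemma 3.1.** A collection is independent exactly when its points lie in different cells. This gives the values of $\alpha(S)$ and $\alpha^*$. A training point $s\in\mathcal Z_i$ has $\epsilon(h,s)\le\epsilon_i(h)$, which gives the bound on $R(S,h)$.

Write $T=|T_S|$ and $L=\ln(2/\delta)$. For $b>0$, the Cauchy–Schwarz inequality gives
$$(\sqrt T+b\sqrt L)^2\le\Big(\frac1{\ln K}+\frac{b^2}{T}\Big)\,T\ln(2K/\delta).$$
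For $b=\sqrt3$ and $K\ge2$, the first factor on the right is below $4.45$, while $(\sqrt2+1)^2>5.82$. So (3) implies (1).

Both $F(P,h)$ and $R(S,h)$ are at most $C$. Hence (2) implies $F(P,h)-R(S,h)\le2Cg_4$. For $b=1+\sqrt e$ and $K\ge T\ge8$, four times the same factor is below $5.44$. Thus $2Cg_4\le g_2$. ∎

## Appendix C. Proof of the lower bounds

**Proof of Theorem 6.** (a) Let the relation be equality on a finite set, and fix $\rho\in(0,1)$. The set consists of several *light* points and one further point that carries the remaining mass. Let $h_S$ have loss $1$ exactly on the light points missing from $S$. Then $R(S,h_S)=0$ and $C\le1$.

First take $n^2$ light points, each of mass $\rho/n^2$. Then $F(P,h_S)\ge\rho(1-1/n)$. Also, $\alpha(S)-1$ is at most the number of training points that are light, which is binomial with parameters $n$ and $\rho$. So $\alpha(S)/n\le\rho+o(1)$ in probability. A version of Theorem 3 with leading constant $b$ would give $\sqrt\rho\le b\sqrt\rho$ as $n\to\infty$. Hence $b\ge1$.

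Next take $\lfloor\rho n\rfloor$ light points, each of mass $1/n$. Then $\alpha^*/n\to\rho$, and
$$\mathbb E\,F(P,h_S)=\frac{\lfloor\rho n\rfloor}{n}\Big(1-\frac1n\Big)^n\to\frac\rho e.$$
Changing one training point changes $F(P,h_S)$ by at most $1/n$, so the convergence also holds in probability. The same limiting argument applies to Theorem 4.

(b) Take independent points $x_0,\dots,x_k$. Give $x_0$ mass $1-\rho$, and give each other point mass $\rho/k$. For $i\ge1$, the count $n_i$ of $x_i$ is binomial with mean $\mu=n\rho/k\ge1$ and variance $\sigma^2\ge\mu/2\ge1/2$.

The variable $X=\mu-n_i$ has $\mathbb EX^4\le3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality gives $\mathbb E|X|\ge\sigma/\sqrt5$, so $\mathbb EX_+\ge\sigma/\sqrt{20}$. By the Paley–Zygmund inequality,
$$\Pr\big(X\ge\sqrt{\mu/160}\big)\ge\Pr\big(X_+\ge\tfrac12\mathbb EX_+\big)\ge\frac1{80}.$$

Let $B=\{x_i:i\ge1,\ n_i\le\mu-\sqrt{\mu/160}\}$, and let $h_S$ have loss $\mathbf 1_B$. Since $\mathbb E|B|\ge k/80$ and $|B|\le k$, we have $|B|\ge k/160$ with probability at least $1/160$. On this event, $F(P,h_S)=\rho|B|/k$ lies in $[\rho/160,\rho]$.

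By independence of the points, no training point outside $B$ is close to a point of $B$. Hence $nR(S,h_S)\le|B|(\mu-\sqrt{\mu/160})$, while $nF(P,h_S)=|B|\mu$. Therefore
$$\sqrt{nF(P,h_S)}-\sqrt{nR(S,h_S)}\ge\sqrt{|B|}\;\frac{\sqrt{\mu/160}}{2\sqrt\mu}\ge\frac{\sqrt k}{320}.\qquad∎$$
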